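# A Pigeonhole Proof for the Reduction of Mean Payoff Games to Linear Complementarity

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Björklund, Svensson, and Vorobyov encoded a *Mean Payoff Game* with integer weights and no zero-weight cycles as a *Linear Complementarity Problem* with two sinks, of values $0$ and $M$. Their main theorem states that each solution $x$ reveals the winner at every vertex. We prove it by the pigeonhole principle: one of the $M$ cuts

$$\{v : x_v\ge t\},\qquad t=1,\dots,M,$$

is crossed by no edge with $|x_u-x_v|\le |w_{uv}|$, and this cut separates the winning regions. The proof works for the original value of $M$, and the graph need not be binary or bipartite. When, in addition, every cycle visits vertices of both players, we give short complete proofs, along known lines, of the accompanying pseudopolynomial and expected subexponential time bounds.

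## 1 Introduction

A *Mean Payoff Game* (MPG) [8, 11] is given by a directed graph $G=(V,E,w)$ with $n$ vertices, each having an outgoing edge, and integer edge weights of absolute value at most $W$. The vertices are divided into $V_{\max}$ and $V_{\min}$. A token moves forever along edges $e_1,e_2,\dots$, each chosen by the owner of the current vertex. The gain of Max and the loss of Min are, respectively,

$$\liminf_{k\to\infty}\frac1k\sum_{i=1}^{k}w_{e_i}\qquad\text{and}\qquad\limsup_{k\to\infty}\frac1k\sum_{i=1}^{k}w_{e_i}.$$

The *0-mean partition problem* asks from which vertices Max can guarantee a positive gain.

Björklund, Svensson, and Vorobyov [1] attach to a binary bipartite game without zero-weight cycles a *Linear Complementarity Problem* $LCP(G)$, in which either player may retreat to a sink. Their main theorem [1, Theorem 3.1] says that any solution of $LCP(G)$ yields the 0-mean partition: one follows edges of zero slack and observes which sink is reached. Their pseudopolynomial and subexponential algorithms rest on this theorem.

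The closest earlier arguments known to us are these.

1) The proof in [1] applies a potential transformation [11], defines the two regions by tracing paths to the sinks, and then bounds the weights of paths between retreating vertices. It needs a further step for plays that start at other vertices, as Section 6 shows.

2) OpenAI [15, Section 2.2] proves an analogous statement for min-max equations clipped to an interval $[0,D]$. Tracing paths puts every coordinate within $nW$ of an endpoint, and a second estimate shows that the losing player cannot move between the two resulting bands. This uses $D>(2n+1)W$. The sink value in [1] is at most $(n-1)W+1$, and at that width the bands overlap.

3) MPGs can now be solved in polynomial time by OpenAI's recursive price search; see [7, 9, 13]. These much longer proofs improve the running times of [1]. They do not address what an arbitrary solution of $LCP(G)$ says about the game.

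We prove the theorem of [1] by a single count. The count produces a threshold, and both regions are read directly from the coordinates of the solution. No edges are reweighted, no paths between sinks or bands are estimated, and positional determinacy is not assumed. The rule of following zero slacks comes out as a consequence.

The ingredients have precedents. Gaps between potentials are used to split a game in the pumping algorithm of Boros, Elbassioni, Gurvich, and Makino [3], and counting the level cuts crossed by an edge is familiar from the rounding of fractional cuts. Summing edge inequalities around cycles is standard [4, 11], as is splitting a play into cycles [8]. Our contribution is to count level cuts along a spanning forest, which gives the theorem with the sink value of [1].

**Outline.** Section 2 recalls $LCP(G)$, and Section 3 contains the whole proof of the main theorem. Sections 4 and 5 derive the two running time bounds of [1] from one lemma. They use known ideas, credited there, and make the algorithmic conclusions self-contained as well. Section 6 shows that the sink value cannot, in general, be lowered by more than three.

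## 2 Writing a Game as a Linear Complementarity Problem

By a *cycle* we mean a simple directed cycle. As in [1], we work under the following

**Assumption:** No cycle of $G$ has weight zero.

Replacing each weight $w_e$ by $(n+1)w_e-1$ achieves this and preserves the set of positive cycles. We do not assume that $G$ is binary or bipartite. The system of [1] is built in three stages.

**Stage One: Sinks.** Each Max vertex receives a *retreat* edge of weight $0$ to a new *0-sink*. Each Min vertex receives one to a new *$M$-sink*. The set $E$ continues to denote the original edges. The choice made in [1] is

$$M=1+\text{the sum of the } n-1 \text{ largest numbers } |w_e|,\ e\in E. \tag{1}$$

Call $\Phi\subseteq E$ a *forest* if it is one when directions are ignored. We allow any integer $M$ such that

$$\sum_{e\in\Phi}|w_e|<M\quad\text{for every forest }\Phi\subseteq E. \tag{2}$$

A forest has at most $n-1$ edges, so (1) satisfies (2).

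**Stage Two: Slacks.** Each vertex $v\in V$ has a real variable $x_v$. At the two sinks, $x$ is fixed to $0$ and $M$. The *slack* of an edge $uv$ is $x_u-x_v-w_{uv}$ if $u\in V_{\max}$, and the negative of this if $u\in V_{\min}$. All slacks, including those of retreats, must be nonnegative:

$$x_u-x_v\ge w_{uv}\quad(u\in V_{\max}),\qquad\qquad x_u-x_v\le w_{uv}\quad(u\in V_{\min}). \tag{3}$$

**Stage Three: Complementarity.** At each vertex of $V$, the product of the outgoing slacks must vanish. An edge of slack zero is called *tight*.

Thus $x$ solves $LCP(G)$ exactly when (3) holds and every vertex of $V$ has a tight outgoing edge. A retreat from $u$ is tight when $x_u=0$ for Max, and when $x_u=M$ for Min.

## 3 Correctness of the Reduction by Counting Levels

The following statement contains Theorem 3.1 of [1], with any rule for choosing among tight edges.

**Theorem 3.1** *Let $G$ have no zero-weight cycles, let $M$ be an integer satisfying (2), and let $x$ be any solution of $LCP(G)$. There is a $t\in\{1,\dots,M\}$ for which the sets*

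$$V^+=\{v\in V: x_v\ge t\},\qquad V^-=\{v\in V: x_v<t\}$$

*form the 0-mean partition of $G$. More precisely:*

1. *By playing tight edges of $E$, Max gains at least $1/n$ from every vertex of $V^+$, and Min loses at most $-1/n$ from every vertex of $V^-$.*
2. *Following tight edges leads from $V^+$ to the $M$-sink, and from $V^-$ to the 0-sink.*

**Proof.** Call an edge $uv\in E$ *short* if $|x_u-x_v|\le|w_{uv}|$. Say that it *crosses* the level $t$ if one of $x_u,x_v$ is less than $t$ and the other is at least $t$. A short edge crosses at most $|w_{uv}|$ integer levels.

Take a spanning forest of the short edges. By (2), its edges together cross fewer than $M$ integer levels, so they miss some $t\in\{1,\dots,M\}$. The ends of any short edge are connected in the forest. Hence

$$\text{no short edge joins } V^+ \text{ and } V^-. \tag{4}$$

*Claim 1.* On $V^+$ we have $x>0$, so each Max vertex there has a tight edge in $E$. Let Max play these edges. By (3), every move $uv$ from $V^+$, by either player, then satisfies

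$$x_u-x_v\le w_{uv}. \tag{5}$$

A move into $V^-$ would have $0<x_u-x_v\le w_{uv}$ and would be short, contrary to (4). So the play stays in $V^+$.

Summing (5), every cycle of the play has nonnegative weight, hence weight at least $1$. The first $k$ moves split into at least $k/n-1$ cycles and a path of fewer than $n$ edges. Therefore Max gains at least $1/n$.

On $V^-$ we have $x<M$, so Min has tight edges in $E$. The same argument applies with (5) reversed.

*Claim 2.* Tight edges of $E$ are short, so by (4) a walk along them stays on its side. It cannot close a cycle, whose weight would be zero. It therefore ends with a tight retreat. Such a retreat goes to the $M$-sink from a vertex with $x=M$, which lies in $V^+$, or to the 0-sink from a vertex with $x=0$, which lies in $V^-$. □

## 4 A Pseudopolynomial Algorithm

In this section and the next we also assume that *every cycle visits vertices of both players*. This holds for the bipartite games of [1]. Outdegrees are arbitrary.

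Let $p=|V_{\max}|$, and let $m$ be the number of edges of $E$ leaving $V_{\max}$. An arithmetic operation, a comparison, or a draw of a uniform random integer counts as one step. We write $poly$ for a polynomial in $|E|$. The method is the shortest-path strategy improvement of Björklund and Vorobyov [2].

### 4.1 Strategies and Switches

A *strategy* $\sigma$ is a set containing one outgoing edge, possibly the retreat, for each Max vertex. Let $G_\sigma$ consist of $\sigma$ and all edges of Min, including retreats. Every vertex reaches a sink in $G_\sigma$, since following $\sigma$ leads to the 0-sink or to a Min vertex.

Call $\sigma$ *admissible* if $G_\sigma$ has no negative cycle. The strategy $\sigma_0$ that always retreats is admissible, because $G_{\sigma_0}$ has no cycles.

The *length* of a path to a sink is its weight plus the value of that sink. For admissible $\sigma$, let $x^\sigma_u$ be the least length of a path from $u$ to a sink in $G_\sigma$. The Bellman–Ford algorithm computes $x^\sigma$ in $O(n|E|)$ steps.

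Shortest distances satisfy Min's inequalities in (3) and give every vertex of $V$ a tight edge in $G_\sigma$. Call an edge $uv$ of Max *attractive* for $\sigma$ if

$$x^\sigma_u<w_{uv}+x^\sigma_v .$$

If no edge is attractive, then $x^\sigma$ solves $LCP(G)$. A *switch* puts an attractive edge into $\sigma$ in place of the edge with the same tail.

**Lemma 4.1** *Let $\sigma$ be admissible.*

1. *Switching to an attractive edge $uv$ gives an admissible strategy $\sigma'$ with $x^{\sigma'}\ge x^\sigma$ and $x^{\sigma'}_u>x^\sigma_u$.*
2. *If an admissible strategy $\tau$ contains no edge attractive for $\sigma$, then $x^\tau\le x^\sigma$.*

**Proof.** Write $x=x^\sigma$.

1. Every edge $ab$ of $G_{\sigma'}$ satisfies $x_a\le w_{ab}+x_b$. Summing around cycles gives admissibility, and summing along paths to the sinks gives $x^{\sigma'}\ge x$. Then $x^{\sigma'}_u=w_{uv}+x^{\sigma'}_v\ge w_{uv}+x_v>x_u$.

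2. From any vertex $u$, follow $\tau$ at Max vertices and edges tight for $x$ at Min vertices. Each step $ab$ satisfies $x_a\ge w_{ab}+x_b$. The walk cannot close a cycle, since all cycles of $G_\tau$ are positive. So it reaches a sink, and its length is at most $x_u$. □

### 4.2 Termination

The algorithm starts with any admissible strategy, such as $\sigma_0$, and switches while it can.

**Theorem 4.2** *Suppose that every cycle has nonzero weight and visits vertices of both players. Then any sequence of switches from an admissible strategy has fewer than $3pM$ terms. In particular, $LCP(G)$ has a solution, which is found in $poly\cdot M$ steps.*

**Proof.** The edges of $E$ on a simple path form a forest. By (2), each $x^\sigma_u$ is therefore an integer strictly between $-M$ and $2M$. By Lemma 4.1, a switch lowers none of the $p$ values at Max vertices and raises at least one. □

## 5 A Subexponential Algorithm

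### 5.1 Choosing Switches at Random

The order of switches in [1, Section 5] follows the scheme of Matoušek, Sharir, and Welzl [14]; see also Kalai [12]. We use the hidden dimension argument of [14] and solve its recurrence by a direct induction. Zwick [16] gives a sharper analysis of this type of algorithm.

The procedure $\mathrm{Improve}(F,\sigma)$ takes a set $F$ of Max edges, possibly including retreats, and an admissible strategy $\sigma\subseteq F$.

1. If $F=\sigma$, return $\sigma$.
2. Choose $e\in F\setminus\sigma$ uniformly at random, and compute $\tau=\mathrm{Improve}(F-e,\sigma)$.
3. If $e$ is not attractive for $\tau$, return $\tau$. Otherwise switch to $e$, obtaining $\tau'$, and return $\mathrm{Improve}(F,\tau')$.

**Theorem 5.1** *Under the assumptions of Theorem 4.2, $\mathrm{Improve}(F,\sigma)$ returns an admissible strategy contained in $F$ for which no edge of $F$ is attractive. It always makes fewer than $3pM$ switches. If $r=|F\setminus\sigma|\ge1$, the expected number of switches is at most*

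$$\exp\sqrt{8p(1+\ln r)}.$$

*A run with $N$ switches takes $(N+1)\cdot poly$ steps.*

**Proof.** The switches of a run form a single sequence, so Theorem 4.2 bounds their number. The initial call and each call made in step 3 start a chain of at most $r$ nested calls in step 2, ending with a return in step 1. Thus the procedure terminates, and a run with $N$ switches has $N+1$ returns in step 1 and takes $(N+1)\cdot poly$ steps. The claim about the output follows by induction on the recursion.

Put $\mathrm{val}(\sigma)=\sum_{v\in V}x^\sigma_v$. Let $\mathrm{opt}(F)$ be the largest value of an admissible strategy contained in $F$. By Lemma 4.1(2), the output attains it.

Call an edge *forced* in the call $(F,\sigma)$ if it belongs to every admissible $\pi\subseteq F$ with $\mathrm{val}(\pi)\ge\mathrm{val}(\sigma)$. Forced edges lie in $\sigma$, so there are at most $p$ of them. They remain forced in both recursive calls. Let $T(k,r)$ be the largest expectation of $N+1$ over calls with $|F\setminus\sigma|=r$ and at least $p-k$ forced edges, or $0$ if there are no such calls.

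List the edges $e\in F\setminus\sigma$ as $e_1,\dots,e_r$, in nondecreasing order of $\mathrm{opt}(F-e)$. None of them is forced. If step 2 chooses $e_j$ and step 3 switches, then

$$\mathrm{val}(\tau')>\mathrm{opt}(F-e_j)\ge\mathrm{opt}(F-e_i)\qquad(i\le j).$$

So $e_1,\dots,e_j$ all become forced in $(F,\tau')$, and in particular $j\le k$. Consequently $T(k,0)\le1$ and, for $r\ge1$,

$$T(k,r)\le T(k,r-1)+\frac1r\sum_{j=1}^{\min(k,r)}T(k-j,r). \tag{6}$$

Fix $\varepsilon>0$ and put $c_r=\prod_{i=1}^r\bigl(1+\frac1{\varepsilon i}\bigr)$. We show by induction on $k+r$ that $T(k,r)\le c_r\exp(2\varepsilon k)$. The case $r=0$ is clear. For $r\ge1$ we have

$$\frac1r\sum_{j=1}^r\exp(-2\varepsilon j)\le\frac1r\int_0^r\frac{ds}{(1+\varepsilon s)^2}=\frac1{1+\varepsilon r}.$$

Hence (6) gives

$$T(k,r)\le\Bigl(c_{r-1}+\frac{c_r}{1+\varepsilon r}\Bigr)\exp(2\varepsilon k)=c_r\exp(2\varepsilon k).$$

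Finally, $c_r\le\exp\bigl((1+\ln r)/\varepsilon\bigr)$. Take $k=p$ and $\varepsilon=\sqrt{(1+\ln r)/(2p)}$. □

When $F$ contains all edges of Max, we have $r=m$ and the output solves $LCP(G)$. If $m$ is polynomial in $p$, this gives both bounds of [1, Theorem 5.1].

### 5.2 Games with Many Edges

For the exponent to depend on $p$ alone even when $m$ is much larger, we add Clarkson's reweighting [6]. We use the form in [5], with the sampling argument of [10].

**Corollary 5.2** *Suppose that every cycle has nonzero weight and visits vertices of both players. For arbitrary outdegrees, one algorithm finds a solution of $LCP(G)$ and the 0-mean partition in $poly\cdot2^{O(\sqrt{p\log p})}$ expected steps, and always within $poly\cdot M$ steps.*

**Proof.** Give each of the $m$ original Max edges multiplicity $1$, and repeat the following round. Draw $s=2p^2$ edges independently, with probabilities proportional to their multiplicities, and let $R$ be the set drawn. Compute $\sigma=\mathrm{Improve}(R\cup\sigma_0,\sigma_0)$. Stop if no edge is attractive for $\sigma$. Otherwise double the multiplicities of all attractive edges. No retreat is attractive, and by Lemma 4.1(2) the vector $x^\sigma$ depends only on $R$.

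Imagine one extra draw, and fix a best admissible strategy $\pi$ within the $s+1$ drawn edges and the retreats. Suppose a draw is attractive for the optimum of the other $s$ draws. Then $\pi$ is unavailable without that draw, so its edge belongs to $\pi$ and was drawn only once. At most $p$ draws have this property. By symmetry, the extra draw is attractive for $\sigma$ with probability at most $p/(s+1)<1/(2p)$.

A round therefore multiplies the expected total multiplicity by at most $1+1/(2p)$. After $\ell$ rounds, with multiplicities frozen on stopping, this expectation is at most $m\exp(\ell/(2p))$.

Now fix a best admissible strategy $\sigma^*$ of the whole game. In a round that does not stop, Lemma 4.1(1) gives $\mathrm{val}(\sigma)<\mathrm{val}(\sigma^*)$. By Lemma 4.1(2), one of the $p$ edges of $\sigma^*$ is then doubled. After $\ell$ such rounds the total multiplicity is at least $2^{\ell/p}$. By Markov's inequality,

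$$\Pr[\text{no stop in the first }\ell\text{ rounds}]\le m\,(\sqrt{\mathrm e}/2)^{\ell/p}.$$

So the expected number of rounds is $O(p\log(2m))$. By Theorem 5.1 with $r\le2p^2$, each takes $poly\cdot2^{O(\sqrt{p\log p})}$ expected steps, whatever happened earlier.

Alternate the steps of this algorithm with those of Section 4, and stop when either finishes. This gives the worst-case bound. Theorem 3.1(2) turns the solution into the partition. □

## 6 Smaller Sink Values Give Wrong Partitions

Footnote 4 of [1] proposes the smaller sink value $1+\max(M^+,-M^-)$. Here $M^+$ and $M^-$ are the largest and smallest sums of at most $n-1$ edge weights. This value suffices for the estimates in [1] on paths between retreating vertices, but it does not suffice for the theorem.

**Proposition 6.1** *For each integer $K\ge3$ there is a binary bipartite game without zero-weight cycles for which (1) equals $2K+3$, and in which following tight edges gives a wrong answer whenever $1\le M<2K$. This range contains the value $1+\max(M^+,-M^-)$.*

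**Proof.** Let Max own $a,c$ and let Min own $b,d,v$. The edges are

$$v\xrightarrow{-K}a,\quad a\xrightarrow{0}b,\quad b\xrightarrow{1}a,\qquad v\xrightarrow{K}c,\quad c\xrightarrow{0}d,\quad d\xrightarrow{-1}c .$$

Formula (1) gives $2K+3$, whereas $1+\max(M^+,-M^-)=K+2<2K$. For $1\le M<2K$, a solution of $LCP(G)$ is

$$x_a=x_b=M,\qquad x_c=0,\qquad x_d=-1,\qquad x_v=M-K.$$

The only tight walk from $v$ passes through $a$ and $b$ to the $M$-sink. Yet Min wins from $v$ by moving to $c$. □

In this example the retreating vertices are $b$ and $c$, and neither can reach the other. Excluding paths between retreating vertices is therefore not enough to prove Theorem 3.1. Statement (4) covers all starting vertices at once.

## 7 Conclusions

1. The sink value (1) has a direct explanation: there are $M$ levels, and a forest of short edges can cross at most $M-1$ of them. Any remaining level separates the winning regions.

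2. The count leading to (4) does not use the absence of zero-weight cycles. If such cycles are present, the same threshold gives Max a nonnegative gain on $V^+$ and Min a nonpositive loss on $V^-$.

3. We obtained the pseudopolynomial bound by switching strategies. The slack propagation rules of [1, Section 4], and the results there on matrix classes, are neither used nor reproved here.

## References

[1] H. Björklund, O. Svensson, and S. Vorobyov. Linear complementarity algorithms for mean payoff games. DIMACS Technical Report 2005-05, February 2005.

[2] H. Björklund and S. Vorobyov. A combinatorial strongly subexponential strategy improvement algorithm for mean payoff games. *Discrete Applied Mathematics*, 155:210–229, 2007.

[3] E. Boros, K. Elbassioni, V. Gurvich, and K. Makino. A pumping algorithm for ergodic stochastic mean payoff games with perfect information. In *IPCO 2010*, volume 6080 of *Lecture Notes in Computer Science*, pages 341–354. Springer, 2010.

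[4] L. Brim, J. Chaloupka, L. Doyen, R. Gentilini, and J.-F. Raskin. Faster algorithms for mean-payoff games. *Formal Methods in System Design*, 38:97–118, 2011.

[5] Y. Brise and B. Gärtner. Clarkson's algorithm for violator spaces. *Computational Geometry*, 44:70–81, 2011.

[6] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42:488–499, 1995.

[7] C. Comin. Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645, 2026.

[8] A. Ehrenfeucht and J. Mycielski. Positional strategies for mean payoff games. *International Journal of Game Theory*, 8:109–113, 1979.

[9] J. Fearnley. How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time. arXiv:2612.02217, 2026.

[10] B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25:569–590, 2001.

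[11] V. A. Gurvich, A. V. Karzanov, and L. G. Khachiyan. Cyclic games and an algorithm to find minimax cycle means in directed graphs. *U.S.S.R. Computational Mathematics and Mathematical Physics*, 28(5):85–91, 1988.

[12] G. Kalai. A subexponential randomized simplex algorithm. In *24th ACM Symposium on Theory of Computing*, pages 475–482, 1992.

[13] T. Lu, H. Xiao, and Q. Fang. A polynomial algorithm for stochastic mean-payoff games with a fixed number of random positions. arXiv:2611.35463, 2026.

[14] J. Matoušek, M. Sharir, and E. Welzl. A subexponential bound for linear programming. *Algorithmica*, 16:498–516, 1996.

[15] OpenAI. Deterministic quasipolynomial-time mean-payoff games. Preprint, September 25, 2026. github.com/openai/math.

[16] U. Zwick. Improved subexponential analysis of the Random-Action-Removal algorithm for 2-player turn-based games and non-binary AUSOs. arXiv:2607.06334, 2026.
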